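# Uplift and cost recovery under modified convex hull pricing in multi-node power markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a single-period multi-node power market with fixed load, in which the generators have start-up costs, convex variable costs, and zero minimum output limits. The modified convex hull pricing method compensates a generator only for outputs that it can attain in a feasible dispatch. We ask how much of the consumers' bill may then still consist of uplift.

For lossless radial or transport networks with the same line limits in both directions, we prove that the total uplift is at most twice the load payment and that the load payment covers at least half of the total production cost. Both constants are sharp and independent of the numbers of nodes, congested lines, and generators. Neither ratio is bounded under the standard convex hull pricing. If the start-up cost is at most a fraction $\sigma$ of each unit's cost at its minimum economic output (capped at its largest attainable output), the worst-case ratio of uplift to load payment on these networks is $\sqrt\sigma+O(\sigma)$, against at most $\sigma$ at a single node. In the DC power flow model, the ratio is bounded on a given grid if and only if the grid is radial.

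## 1. Introduction

In a power market with start-up costs, there may be no nodal prices that support the least cost dispatch. The consumers' bill then has two parts: the load payment at the market prices and the uplift, which compensates the lost profits. Only the first part conveys a public price signal, so their relative size matters. The convex hull pricing method (CHP) of Hogan and Ring (2003) and Gribik, Hogan, and Pope (2007) selects the prices with the lowest total uplift, which equals the duality gap of the dispatch problem.

Borokhov (2016) observed that CHP compensates generators for outputs that no feasible dispatch could accept, and proposed a modified CHP that excludes these outputs. He proved that the modification never increases the total uplift. For a uninode market with zero minimum output limits, he also proved that it matters only if there is a large natural monopoly generating unit (LNMGU), whose average cost is still decreasing at an output equal to the load. Borokhov (2017) treated price-sensitive load and outlined the multi-node version of the method. These results compare the two methods but do not bound the uplift that remains.

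The known bounds on the duality gap mostly rest on the Shapley–Folkman lemma (Starr, 1969; Aubin and Ekeland, 1976). Bertsekas et al. (1983) applied it to unit commitment. Chao (2019) and Stevens, Papavasiliou, and Smeers (2024) bounded the CHP uplift independently of the number of market players. Refinements were given by Udell and Boyd (2016) and Bi and Tang (2020), a version for network flows with fixed fees by Diamandis and Angeris (2024), and a probabilistic version by Hübner (2026). The worst-case bounds of this type grow with the number of coupling constraints, which in a power market is the number of nodes or congested lines. Guo et al. (2026) bounded the lost opportunity cost of relaxation-based prices by the gap of the relaxation, which leaves that gap to be estimated.

In this paper, we ask whether excluding the unattainable outputs forces a fixed share of the bill to be collected through the prices, however large the network is. We study a single period with fixed load and zero minimum output limits. Let $\nu$ be the least total cost, $L$ the load payment, and $U$ the total uplift. For radial and transport networks with symmetric line limits, we prove that the modified CHP satisfies

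$$U\le \nu\le 2L .$$

Thus, uplift is at most two thirds of the bill $L+U$, and this share is sharp. Under CHP the share can approach one. On these networks we also obtain two bounds that are valid for both methods and contain no count of nodes or lines. One is sharp in the relative size of the units, and the other is asymptotically sharp in the relative size of the start-up costs. To our knowledge, these network-independent bounds are new for CHP as well.

Several of our tools have precedents. Capping capacities at the demand is a standard strengthening of covering problems, and by itself it does not bound their integrality gap (Carr et al., 2000). Our cut inequality uses the uncrossing of deficient sets, familiar from source location problems (Arata et al., 2002; see Andreev et al., 2009, for simultaneous demands). Our redispatch procedure resembles the pruning step of primal-dual algorithms (Goemans and Williamson, 1995). The shifted geometric scale in the proof of Proposition 6 is borrowed from lot sizing (Roundy, 1985; Teo and Bertsimas, 2001).

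Section 2 sets up CHP on a network, and Section 3 describes the attainable outputs and the modified CHP. Section 4 gives the bounds, and Section 5 treats meshed DC networks. The examples that prove sharpness are in Section 6. Sections 7 and 8 contain the discussion and the conclusion, and the longer proofs are collected in the Appendix.

## 2. The convex hull pricing in a multi-node market

### 2.1 The centralized dispatch optimization problem

Let $N$ be a finite set of nodes with fixed loads $d_n\ge0$, not all zero. The limit on the flow from $m$ to $n$ is $F_{mn}\ge0$, with $F_{mn}=0$ if there is no line. The network is connected, and for some $\beta\ge1$ we have $F_{mn}\le\beta F_{nm}$ for all $m,n$. Symmetric limits correspond to $\beta=1$.

A flow is an array $\phi$ with $\phi_{mn}=-\phi_{nm}\le F_{mn}$. The line from $m$ to $n$ is *saturated* if $\phi_{mn}=F_{mn}$. This *transport model* describes lossless radial grids, grids with controllable lines, and zonal markets with transfer limits. We use it unless stated otherwise.

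A generating unit $i$ from a finite set $I$ is located at a node $n(i)$ and has output $g_i\in[0,g_i^{\max}]$, where $g_i^{\max}>0$. After the elimination of the status variable, its cost is $f_i(0)=0$ and $f_i(g)=w_i+c_i(g)$ for $g>0$. Here $w_i\ge0$ is the start-up cost, and $c_i$ is convex, non-decreasing, and Lipschitz, with $c_i(0)=0$. When a nodal quantity carries a unit index, it is taken at the node of that unit, e.g. $p_i=p_{n(i)}$.

For $A\subseteq N$, let $d(A)$ and $g(A)$ be the total load and output in $A$. Let $F^{in}(A)$ and $F^{out}(A)$ be the total limits of the lines entering and leaving $A$. The primal problem, assumed feasible, is

$$\nu=\min_{g,\phi}\Big\{\sum_{i}f_i(g_i)\ :\ g(\{n\})+\sum_m\phi_{mn}=d_n,\ \forall n\in N\Big\}.\tag{1}$$

Every feasible dispatch satisfies

$$d(A)-F^{in}(A)\le g(A)\le d(A)+F^{out}(A),\quad\forall A\subseteq N.\tag{2}$$

The first inequality is an equality exactly when all lines entering $A$ are saturated.

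### 2.2 The dual problem

For nodal prices $p$, define the load payment $L(p)=\sum_np_nd_n$, the maximum profits $\pi_i(p_i)=\max_g[p_ig-f_i(g)]$, and the maximum congestion rent

$$R(p)=\max_\phi\sum_{m,n}p_n\phi_{mn}=\sum_{m,n}F_{mn}(p_n-p_m)^+ .$$

The CHP price vectors are the maximizers in

$$\nu^D=\max_pD(p),\qquad D(p)=L(p)-\sum_i\pi_i(p_i)-R(p).\tag{3}$$

The total uplift is $U=\nu-\nu^D$. It consists of the lost profits of the generators and the shortfall of the congestion rent, which are all nonnegative.

The *minimum economic output* $\gamma_i$ is zero if $w_i=0$. Otherwise, it is the smallest minimizer of the average cost $f_i(g)/g$ on $(0,g_i^{\max}]$. The average cost decreases up to $\gamma_i$ and is non-decreasing thereafter. Hence, the convex hull $f_i^h$ of $f_i$ is linear on $[0,\gamma_i]$ and equals $f_i$ on $\{0\}\cup[\gamma_i,g_i^{\max}]$.

The *convexified problem* is (1) with $f_i^h$ in place of $f_i$. Its costs are convex and Lipschitz and its constraints are polyhedral, so its value is $\nu^D$ and the maximum in (3) is attained (Rockafellar, 1970, Section 28; see also Hua and Baldick, 2017). Fix a solution $(g^h,\phi^h)$. Then $p$ is a CHP price vector if and only if $p_i\in\partial f_i^h(g_i^h)$ for all $i$ and $\phi^h$ attains $R(p)$. The latter condition means that

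$$\phi^h_{mn}=F_{mn}\quad\text{whenever }p_m<p_n.\tag{4}$$

The prices are nonnegative. Otherwise, the set $A$ of nodes with negative prices would have zero output and saturated outgoing lines, so $d(A)+F^{out}(A)=0$, which our assumptions exclude. Writing $L=L(p)$, $R=R(p)$, $G=\sum_ip_ig_i^h$, and $A_t=\{n:p_n\ge t\}$, we have $0\le\nu^D\le L$ and

$$L=G+R=\int_0^\infty d(A_t)\,dt.\tag{5}$$

We call a unit *fractional* if $0<g_i^h<\gamma_i$. Such a unit has $p_i=f_i(\gamma_i)/\gamma_i>0$. The monotonicity and convexity of $c_i$ give

$$f_i(g)\le\min(p_i\gamma_i;\ p_ig+w_i),\qquad 0\le g\le\gamma_i.\tag{6}$$

If a feasible output vector $g$ differs from $g^h$ only on the set $J$ of fractional units, then

$$U\le\sum_{i\in J}[f_i(g_i)-p_ig_i^h].\tag{7}$$

The Shapley–Folkman argument chooses $g^h$ with at most one fractional unit per node and takes $g=g^h$ in (7). Our bounds require moving output between the nodes.

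*Example 1.* Consider two nodes with $d_1=1+\delta$, $d_2=\beta$, $F_{21}=1$, and $F_{12}=\beta$, where $\delta>0$. Node 2 has a zero-cost unit with capacity above the total load. Node 1 has a unit with start-up cost 1, zero variable cost, and capacity $K>\delta$. This unit must supply at least $\delta$, so $\nu=1$. CHP gives $p=(1/K,0)$, $L=(1+\delta)/K$, and $U=1-\delta/K$. As $K$ grows, almost the entire bill becomes uplift. Borokhov (2016) noted this effect of excess capacity in a uninode market.

## 3. The attainable outputs and the modified convex hull pricing

Borokhov (2016) calls a dispatch attainable if it is optimal among the feasible dispatches that do not exceed it in any component. With fixed load and no losses, all feasible output vectors have the same sum, so none is below another. Hence, the attainable outputs of unit $i$ are its outputs in the feasible dispatches. They form an interval $[\bar g_i^{\min},\bar g_i^{\max}]$.

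Define the *deliverability* of a node $n$ as

$$\rho_n=\min_{X\ni n}\,[d(X)+F^{out}(X)]>0.\tag{8}$$

By the max-flow min-cut theorem, this is the largest volume that can be sent from $n$ to the loads.

*Proposition 1*: $\bar g_i^{\max}=\min(g_i^{\max};\rho_i)$.

*Proof.* The inequality "$\le$" follows from (2). Take a feasible dispatch that maximizes $g_i$, and suppose $g_i<g_i^{\max}$. Let $X$ be the set of nodes reachable from $n(i)$ along unsaturated lines. No other unit in $X$ has positive output, since unit $i$ could replace a part of it. Thus, $g_i=g(X)=d(X)+F^{out}(X)\ge\rho_i$. ■

For a vector $\varepsilon\ge0$, put

$$l_i(\varepsilon)=\max(\bar g_i^{\min}-\varepsilon_i;0),\qquad k_i(\varepsilon)=\min(\bar g_i^{\max}+\varepsilon_i;g_i^{\max}).$$

The modified dual function $\tilde D(p,\varepsilon)$ is obtained from $D(p)$ by maximizing the profit of each unit only over $\{0\}\cup[l_i(\varepsilon),k_i(\varepsilon)]$. The set of flows is unchanged. When all $\varepsilon_i>0$, let $\tilde P(\varepsilon)$ be its set of maximizers.

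A *modified CHP price vector* is any limit of a sequence $p^r\in\tilde P(\varepsilon^r)$ with $\varepsilon^r\to+0$. Its total uplift is $U=\nu-\tilde D(p,0)$. The *truncated market* is the market in which each capacity $g_i^{\max}$ is replaced by $\bar g_i^{\max}$.

*Proposition 2*:

- (a) If all $\varepsilon_i>0$, then $\tilde P(\varepsilon)$ is the set of CHP price vectors of the market with capacities $k_i(\varepsilon)$, and the two dual values coincide.
- (b) Every modified CHP price vector is a CHP price vector of the truncated market, with the same $\nu$ and $U$.
- (c) A modified CHP price vector exists.

*Proof.* See the Appendix.

In the truncated market, the minimum economic output is $\min(\gamma_i;\rho_i)$. A unit with $\gamma_i>\rho_i$ is the network counterpart of an LNMGU, since $\rho_i$ equals the load in a uninode market. Define

$$\eta=\max_i\gamma_i/\rho_i .$$

The truncation replaces $\eta$ by $\min(\eta;1)$.

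## 4. The bounds on the total uplift payment

### 4.1 The cut inequality and the redispatch procedure

The sum of $\rho_n$ over all nodes can be arbitrarily large compared with the total load, because many nodes may deliver to the same consumers. This cannot happen for a set of nodes each of which is indispensable. The next two propositions involve no costs and do not require the network to be connected.

*Proposition 3*: Let $e_n\le d_n$, $n\in N$, be real numbers, and let $e(A)=\sum_{n\in A}e_n$. Suppose that sets $W_1,\dots,W_s\subseteq N$ and nodes $n_1,\dots,n_s$ satisfy the following conditions:

- $n_j$ belongs to $W_j$ and to none of the other sets;
- $F^{in}(W_j)\le e(W_j)$ for all $j$;
- $e(Y)\le F^{in}(Y)$ whenever each node of $Y$ lies in at least two of the sets.

Then $\sum_j\rho_{n_j}\le(1+\beta)\,d(W_1\cup\dots\cup W_s)$.

*Proof.* See the Appendix.

In the application, $e$ is the load net of the outputs that have already been fixed.

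*Proposition 4*: Let $(g^0,\phi^0)$ be a feasible dispatch, and let $p$ be any vector such that $\phi^0_{mn}=F_{mn}$ whenever $p_m<p_n$. Let $J$ be a set of units with thresholds $z_i$ such that $0<g_i^0<z_i\le g_i^{\max}$. Put $J_t=\{i\in J:p_i\ge t\}$.

There is a feasible output vector $g$, with $g_i=g_i^0$ outside $J$ and $g_i\le z_i$ on $J$, such that for every $t$ some set $S_t\subseteq J_t$ satisfies

- (a) $\sum_{i\in S_t}\rho_i\le(1+\beta)\,d(A_t)$;
- (b) $g_i\in\{0,z_i\}$ for all $i\in J_t\setminus S_t$;
- (c) $\sum_{i\in J_t,\ g_i>0}z_i-\sum_{i\in J_t}g_i^0\le\sum_{i\in S_t}z_i$.

*Proof.* See the Appendix.

One dispatch serves all price levels $t$ at once, which allows us to integrate over $t$ using (5).

### 4.2 The uplift and the cost recovery

*Proposition 5*: In the transport model, every CHP price vector satisfies

$$U\le(1+\beta)\,\eta\,L,\qquad \nu\le(1+\beta)\max(\eta;1)\,L.\tag{9}$$

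Every modified CHP price vector satisfies

$$U\le(1+\beta)\min(\eta;1)\,L,\qquad \nu\le(1+\beta)\,L.\tag{10}$$

For each $\beta\ge1$, the bounds on $U$ are sharp for all $\eta>0$, and the bounds on $\nu$ are sharp for all $\eta\ge1$.

*Proof.* Apply Proposition 4 to $(g^h,\phi^h)$, with $J$ the set of fractional units and $z_i=\gamma_i$. From (6), (7), and statements (c) and (a), we obtain

$$U\le\sum_{i\in J,\ g_i>0}p_i\gamma_i-\sum_{i\in J}p_ig_i^h=\int_0^\infty\Big(\sum_{i\in J_t,\ g_i>0}\gamma_i-\sum_{i\in J_t}g_i^h\Big)dt\le(1+\beta)\eta\int_0^\infty d(A_t)\,dt.$$

By (5), this is the first bound in (9).

For the second bound, let $J$ consist of all units with $g_i^h>0$, and put $y_i=\max(g_i^h;\gamma_i)$. Then $f_i(y_i)\le p_iy_i$. Indeed, equality holds for a fractional unit, and any other unit in $J$ maximizes its profit at $y_i$. By (2), we also have $y_i\le\max(\eta;1)\rho_i$.

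Move each $i\in J$ to its own new node with zero load and price $p_i$. Join this node to $n(i)$ by a line with limit $y_i$ in both directions. A set containing the new node either cuts this line or contains $n(i)$. Hence, the deliverability of the new node is at least $\min(y_i;\rho_i)\ge y_i/\max(\eta;1)$.

Apply Proposition 4 in the enlarged network, with the capacity and the threshold of each unit in $J$ set to $d(N)+1$. No output can reach this threshold. By (b), all units of $J_t$ with $g_i>0$ therefore belong to $S_t$. The new lines ensure $g_i\le y_i$, so $g$ is feasible in the original market. Statement (a) gives

$$\nu\le\sum_{i:\ g_i>0}p_iy_i=\int_0^\infty\sum_{i\in J_t,\ g_i>0}y_i\,dt\le(1+\beta)\max(\eta;1)\,L.$$

By Proposition 2, applying (9) to the truncated market yields (10). Sharpness is shown in Example 1 revisited. ■

### 4.3 The case of small start-up costs

Proposition 5 allows the entire cost of a unit to be its start-up cost. Suppose now that, for some $\sigma>0$,

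$$\frac{w_i}{f_i(\gamma_i)}\cdot\frac{\gamma_i}{\rho_i}\le\sigma\quad\text{for all units with }w_i>0.\tag{11}$$

For the modified CHP, (11) is understood in the truncated market, with $\min(\gamma_i;\rho_i)$ in place of $\gamma_i$. The second factor is then at most one, so it suffices that the start-up cost be at most a fraction $\sigma$ of the unit's cost at this output.

Condition (11) gives $w_i\le\sigma p_i\rho_i$ for every fractional unit. In a uninode market, one fractional unit suffices, and (6) and (7) give $U\le\sigma L$. On a network, the worst case has a different order.

*Proposition 6*: In the transport model, let (11) hold with $\kappa=(1+\beta)\sigma\le1/2$. Then both CHP and the modified CHP satisfy

$$U\le\big(\sqrt{\kappa/2}+3\kappa\big)L.\tag{12}$$

For both methods, the supremum of $U/L$ over the radial markets with the given $\beta$ and $\sigma$ is at least $\sqrt{\kappa(1-\sigma)/2}$.

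*Proof.* See the Appendix for the upper bound and Example 2 for the lower bound.

For symmetric limits and $\sigma\le1/4$, the worst-case ratio thus lies between $\sqrt{\sigma(1-\sigma)}$ and $\sqrt\sigma+6\sigma$. For instance, a start-up share of 1% gives an uplift of at most 1% of the load payment at a single node. On radial networks, the worst case is between 9.9% and 16%.

## 5. The networks with loop flows

In the *DC model*, the grid is a connected simple graph with line susceptances $B_{mn}=B_{nm}>0$. The limits are symmetric, and the flows must also satisfy $\phi_{mn}=B_{mn}(\theta_m-\theta_n)$ for some angles $\theta$.

Both pricing methods are defined as before, with $R(p)$ maximized over these flows. Condition (4) and the nonnegativity of prices may now fail. The identity $L=G+R$, the inequalities (6) and (7), and Proposition 2(a),(b) remain valid, since they use only that the flows form a polytope. Units with $\bar g_i^{\max}=0$ are omitted from the truncated market.

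*Proposition 7*: Fix a grid and its susceptances. Under the modified CHP in the DC model, a bound $U\le CL$ holds for some constant $C$ and all line limits, loads, and units if and only if the grid is a tree.

*Proof.* On a tree, every flow is generated by some angles, so Proposition 5 applies with $\beta=1$. Example 3 covers every grid with a cycle. ■

Example 3 has a negative price at some nodes. If negative prices are excluded, a bound exists but must depend on the size of the grid.

*Proposition 8*: In the DC model, every nonnegative modified CHP price vector satisfies $U\le2|N|L$. For each $|N|\ge6$, there is a market on a ring with all prices equal to 1 and $U\ge(|N|-5)L/3$.

*Proof.* We work in the truncated market. If $(g,\phi)$ is feasible, then $-\phi$ is also a flow, and hence $\sum_ip_ig_i-L\le R$. Since $R=L-G\le L$ and $p\ge0$, we get $p_i\bar g_i^{\max}\le2L$ for each unit.

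The fractional units at one node have the same hull slope. By shifting output among them, we may leave at most one fractional unit per node. Now (7) with $g=g^h$, together with (6), gives $U\le2|N|L$. The ring is constructed in Example 4. ■

## 6. Examples

In each example, the modified prices are computed using Proposition 2(a).

*Example 1 revisited.* Here $\rho_1=1+\beta+\delta$ and $\eta=K/\rho_1$. The modified CHP replaces $K$ by $\min(K;\rho_1)$ in the expressions for $p$, $L$, and $U$. Let $\delta\to0$ with $\eta$ fixed. Both $U/L$ and $\nu/L$ tend to $(1+\beta)\eta$ under CHP and to $(1+\beta)\min(\eta;1)$ under the modified CHP. This proves the sharpness claims of Proposition 5. The dual value tends to zero in both methods, so it could not replace $L$ in (10).

*Example 2.* Let $0<\sigma<1$, $\kappa=(1+\beta)\sigma$, and $0<h<1$. Consider a path with nodes $0,1,\dots,n$ and limits $F_{j-1,j}=1$, $F_{j,j-1}=\beta$. The loads are $d_0=\beta$, $d_n=1+h$, and $d_j=h$ at the other nodes.

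Node 0 has a zero-cost unit with capacity above the total load. Put $\alpha_0=0$ and $\alpha_j=(1+h)^{j-n}$ for $j\ge1$. Node $j\ge1$ has a unit with capacity $1+\beta$, start-up cost $\kappa\alpha_j$, and constant marginal cost $(1-\sigma)\alpha_j$. Its average cost at capacity is $\alpha_j$.

A set containing node $j$ either contains node $n$ or has an outgoing line of limit 1. It also either contains node 0 or has an outgoing line, in the opposite direction, of limit $\beta$. Thus, $\rho_j\ge1+\beta$. Consequently, (11) holds and the units $1,\dots,n$ are not truncated.

The convexified dispatch saturates all lines towards node $n$ and has $g_j^h=h$ for $j\ge1$. Both methods give the unique prices $p_j=\alpha_j$, so $\nu^D=G=h\sum_j\alpha_j$ and $L=G+1$.

Every feasible dispatch satisfies $\sum_{k>j}g_k\ge(n-j)h$. Let $j_1<\dots<j_r=n$ be the running units among $1,\dots,n$ in a least cost dispatch. Put $j_0=0$ and $x_l=h(j_l-j_{l-1})$. Summation by parts gives

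$$\sum_l\alpha_{j_l}g_{j_l}=\sum_l(\alpha_{j_l}-\alpha_{j_{l-1}})\sum_{k>j_{l-1}}g_k\ge\sum_l\alpha_{j_l}x_l .$$

Hence, $\nu\ge\sum_l\alpha_{j_l}[\kappa+(1-\sigma)x_l]$. Summing the geometric series between consecutive running units, we also obtain

$$G\le(1+h)\sum_l\alpha_{j_l}(1-e^{-x_l})\le(1+h)\sum_l\alpha_{j_l}\frac{x_l}{1+x_l/2}.$$

Since $\kappa/2\ge\sigma$, for every $x>0$ we have

$$[\kappa+(1-\sigma)x]\Big(\frac1x+\frac12\Big)\ge1+\frac\kappa x+\frac{(1-\sigma)x}2\ge1+\sqrt{2\kappa(1-\sigma)}.$$

Therefore, $\nu\ge G\,[1+\sqrt{2\kappa(1-\sigma)}\,]/(1+h)$. Letting $n\to\infty$ and then $h\to0$ gives $G\to1$, $L\to2$, and the lower bound of Proposition 6.

In this example, the Shapley–Folkman estimate, which is (7) with $g=g^h$, equals $(\kappa-\sigma h)G/h$ and tends to infinity. The bounds (9) and (12) stay finite.

*Example 3.* Take any DC grid with a cycle. Label the nodes so that the cycle contains the line $\{1,2\}$ and the node 3. Let $\psi$ be the angles produced by injecting $B_{12}$ at node 1 and withdrawing it at node 2. By the symmetry of the network Laplacian, any balanced net injections $q$ give $\phi_{12}=\sum_n\psi_nq_n$.

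The function $\psi$ is harmonic outside $\{1,2\}$, and the component of node 3 in the grid without these two nodes is adjacent to both. The strong maximum principle gives $\psi_2<\psi_3<\psi_1$. Normalize $\psi_3=0$, and put $x=\psi_1>0$, $y=-\psi_2>0$.

Let $d_2=2$ and $d_3=M>0$ be the only loads. Set $F_{12}=F_{21}=y$ and all other limits to $M+3$. The latter never bind, because a DC flow has no directed cycles and so cannot exceed the total load on any line. Place one unit with capacity $M+3$ and zero variable cost at each of the nodes 1, 2, 3. Only unit 2 has a start-up cost, $w_2=1$.

The constraint on the line $\{1,2\}$ reads $1\le g_2-xg_1/y\le3$. Hence, $\nu=1$ and $g^h=(0,1,M+1)$. The outputs

$$g=\Big(\frac{yM}{x+y},\ 2+\frac{xM}{x+y},\ 0\Big)$$

are feasible, so $\bar g_2^{\max}\to\infty$ as $M\to\infty$.

Only one line constraint binds, so the prices are affine in $\psi$. They are fixed by units 2 and 3, which gives $p_n=-\psi_n/(y\bar g_2^{\max})$. Thus, $L=2/\bar g_2^{\max}$ and $U=1-1/\bar g_2^{\max}$, and $U/L\to\infty$. The large outputs of unit 2 are attainable only together with the counterflow from unit 1, yet they lower the price.

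*Example 4.* Consider a DC ring with nodes $0,\dots,n+1$, where $n\ge4$. For $j=0,\dots,n$, the line $\{j,j+1\}$ has susceptance 1 and limit $1+j/n$. The line $\{0,n+1\}$ has limit 1 and susceptance $1/\sum_{j=0}^n(1+j/n)$. The only load is $d_{n+1}=3$.

Each node $j=1,\dots,n$ has a unit with capacity 1, start-up cost 1, and zero variable cost. The units at nodes 0 and $n+1$ have capacity 4 and costs $g$ and $g+Hg^2$, respectively, where $H>0$. Each of the units $1,\dots,n$ attains its capacity when unit $n+1$ supplies the rest, so its hull cost is $g$.

If $g_{n+1}=0$, both lines entering node $n+1$ are saturated. The angle difference across $\{0,n+1\}$ then saturates every other line. This forces $g_0=2$ and $g_1=\dots=g_n=1/n$, which is feasible. It is the solution of the convexified problem, with value 3. The optimality conditions give $p_0=\dots=p_n=1$ and $p_{n+1}\le1$. Since $3=\nu^D\le L=3p_{n+1}$, we have $p_{n+1}=1$ and $L=3$.

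By compactness, all feasible dispatches in which one of the units $1,\dots,n$ is off have $g_{n+1}\ge\zeta$ for some $\zeta>0$ independent of $H$. For $H\ge n/\zeta^2$, we get $\nu\ge n$ and $U\ge n-3=(|N|-5)L/3$.

## 7. Discussion

The modified CHP was introduced to avoid paying for opportunities that do not exist. Proposition 5 shows a further effect: the start-up cost of a price-setting unit can be spread only over the volume that the network can accept from it. By Proposition 3, these volumes cannot add up to much more than the load once the dispensable units are switched off.

Propositions 6 and 7 distinguish two effects of the network. Congestion makes it costly to concentrate output in fewer units, which raises the worst case from order $\sigma$ to order $\sqrt\sigma$. Loop flows can make units complementary, and then no bound independent of the network exists.

The assumption of zero minimum output limits cannot simply be dropped. Consider one node with load 3, two zero-cost units with outputs in $\{0,2\}$, and a unit with cost $g$ on $[0,3]$. Both methods give zero price, while $\nu=U=1$. We have not treated losses, price-sensitive load, or inter-temporal constraints. All our bounds concern the worst case and do not predict the typical uplift in an actual market.

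## 8. Conclusion

We studied the uplift that remains after the modification of CHP in single-period fixed load markets with zero minimum output limits. On lossless radial and transport networks with symmetric limits, the load payment at the modified prices covers at least half of the production cost and makes up at least one third of the bill. Both fractions are sharp and hold for networks of any size, whereas CHP guarantees no positive fraction. With a small start-up share $\sigma$, the worst-case uplift on these networks is asymptotically $\sqrt\sigma$ times the load payment. Among the DC grids, the radial ones are exactly those on which the ratio of the uplift to the load payment is bounded.

## Appendix

*Proof of Proposition 2*: (a) Write $l_i$ and $k_i$ for $l_i(\varepsilon)$ and $k_i(\varepsilon)$. The convex hull of $f_i$ restricted to $[0,k_i]$ is linear up to $\min(\gamma_i;k_i)$ and equals $f_i$ thereafter. The hull of $f_i$ restricted to $\{0\}\cup[l_i,k_i]$ is linear up to $\max(\min(\gamma_i;k_i);l_i)$ and equals $f_i$ thereafter.

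The two hulls agree on $[l_i,k_i]$. Either $l_i=0$ or $l_i<\bar g_i^{\min}$, so they have the same values and subdifferentials at every attainable output. Both convexified problems have the feasible set of (1). Therefore, they have the same solutions, the same value, and the same optimality conditions for the prices.

(b) Let $\hat D(p,\varepsilon)$ be the dual function of the market with capacities $k_i(\varepsilon)$. Each profit in $\hat D$ or $\tilde D$ has the form $\max\{0;\max_{a\le g\le k_i}[p_ig-w_i-c_i(g)]\}$, with $a=0$ or $a=l_i$. Thus, both functions are continuous in $(p,\varepsilon)$ for $\varepsilon\ge0$. By (a),

$$\tilde D(p^r,\varepsilon^r)=\hat D(p^r,\varepsilon^r)\ge\hat D(p',\varepsilon^r),\quad\forall p'.$$

In the limit, $\tilde D(p,0)=\hat D(p,0)=\max_{p'}\hat D(p',0)$. The truncation preserves the feasible set of (1), so it preserves $\nu$.

(c) By Proposition 1, $k_i(\varepsilon)\ge\bar g_i^{\max}>0$. Hence, the slopes of the hulls are bounded by a constant $M$ independent of $\varepsilon$. Replacing each $p_n$ by $\min(p_n;M)$ preserves both the subgradient conditions and (4). Since the prices are nonnegative, every $\tilde P(\varepsilon)$ meets the compact set $[0,M]^N$. ■

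*Proof of Proposition 3*: Define $T(n)=\{j:n\in W_j\}$, $Y_k=\{n:|T(n)|\ge k\}$, and $X_j=W_j\setminus Y_2$. The sets $X_j$ partition $Y_1\setminus Y_2$, and $n_j\in X_j$. Put $Q=\sum_j\sum_{m\notin W_j,\,n\in X_j}F_{mn}$. We claim that

$$Q+\sum_{k\ge2}F^{in}(Y_k)\le\sum_jF^{in}(W_j).\tag{13}$$

The coefficient of $F_{mn}$ on the right is $|T(n)\setminus T(m)|$. If $|T(n)|\le1$, the coefficient on the left is the same. If $|T(n)|\ge2$, it is the number of $k\ge2$ with $|T(m)|<k\le|T(n)|$, which is at most $|T(n)\setminus T(m)|$. This proves (13).

The right side of (13) is at most $\sum_je(W_j)=\sum_{k\ge1}e(Y_k)$. Also, $e(Y_k)\le F^{in}(Y_k)$ for $k\ge2$. Thus, $\Delta=F^{in}(Y_2)-e(Y_2)$ is nonnegative and

$$Q+\Delta\le e(Y_1)\le d(Y_1).$$

A line leaving $X_j$ ends outside $W_j$ or in $Y_2$. Summed over $j$, the limits of the lines of the first kind are at most $\beta Q$, and those of the second kind are at most $F^{in}(Y_2)=\Delta+e(Y_2)$. Taking $X=X_j$ in (8) and using $\beta\ge1$, we obtain

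$$\sum_j\rho_{n_j}\le d(Y_1\setminus Y_2)+\beta Q+\Delta+e(Y_2)\le d(Y_1)+\beta(Q+\Delta)\le(1+\beta)\,d(Y_1).\ ■$$

*Proof of Proposition 4*: Number the units of $J$ as $1,\dots,|J|$ in the order of non-increasing price. Call a unit *open* if it belongs to $J$ and its current output lies in $(0,z_i)$. All other units are *closed*.

Starting from $(g^0,\phi^0)$, perform the steps $k=1,\dots,|J|$. If unit $k$ is closed, step $k$ does nothing. Otherwise, it minimizes $g_k$ over the feasible dispatches in which the closed units keep their outputs and each other open unit $i$ has output between its current value and $z_i$. This set is nonempty and compact. A closed unit never changes its output again, and only unit $k$ can decrease its output at step $k$. Let $g$ be the final output vector.

Suppose unit $k$ is still open after step $k$. Let $W_k$ be the set of nodes from which $n(k)$ is then reachable along unsaturated lines, including $n(k)$ itself. No other open unit is located in $W_k$, since it could replace some more of the output of unit $k$. All lines entering $W_k$ are saturated. Consequently, $F^{in}(W_k)$ equals $d(W_k)$ minus the total output in $W_k$ at that time. The units in $W_k$ other than $k$ are closed and keep their outputs from then on.

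Fix $t$, and consider the first $|J_t|$ steps. Initially, all lines entering $A_t$ are saturated, so the total output in $A_t$ is the lowest allowed by (2). In these steps, no output outside $A_t$ decreases. Hence, the total output in $A_t$ stays constant and all lines entering $A_t$ stay saturated. In particular, every set $W_k$ defined in these steps lies in $A_t$.

Let $g'$ be the output vector after these steps, and let $S_t$ be the set of units in $J_t$ that are then open. Let $e_n$ be $d_n$ minus the output of the units at node $n$ that are then closed. We check the conditions of Proposition 3 for the sets $W_k$ and the nodes $n(k)$, $k\in S_t$.

- Each unit in $S_t$ has been open throughout, so $n(k)\notin W_l$ for distinct $k,l\in S_t$.
- The equality for $F^{in}(W_k)$ obtained above gives $F^{in}(W_k)\le e(W_k)$.
- A node lying in two of the sets has no open unit. For any set $Y$ of such nodes, (2) gives $e(Y)=d(Y)-g'(Y)\le F^{in}(Y)$.

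Proposition 3 now yields (a). The units in $J_t\setminus S_t$ are closed, which gives (b).

The later steps do not change which units of $J_t$ have positive output. Also, $\sum_{J_t}g_i'=\sum_{J_t}g_i^0$, because the total output in $A_t$ was constant. Hence, the left side of (c) equals $\sum_{S_t}(z_i-g_i')$, and (c) follows. ■

*Proof of the upper bound in Proposition 6*: By Proposition 2, it suffices to consider CHP. Fix $\tau>0$ and $\xi\in[0,1)$. For integer $k$, put $t_k=e^{\tau(k+\xi)}$ and $Z_k=A_{t_k}\setminus A_{t_{k+1}}$. Define $\hat p_n=t_{k+1}$ for $n\in Z_k$, and $\hat p_n=0$ if $p_n=0$. Let $J^k$ be the set of fractional units located in $Z_k$. Every fractional unit belongs to one of these sets.

Starting from $(g^h,\phi^h)$, we redispatch the nonempty sets $J^k$ one at a time. Each redispatch changes only the outputs in $J^k$, so it preserves the total output in every $Z_l$. By (2) and (4), the lines entering each $A_{t_l}$ remain saturated.

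To redispatch $J^k$, delete the nodes of $A_{t_{k+1}}$ and treat the flows into them as loads:

$$d'_m=d_m+\sum_{n\in A_{t_{k+1}}}F_{mn},\qquad m\notin A_{t_{k+1}}.$$

The current dispatch is feasible in the reduced network. The deliverability of a node there is the minimum in (8) over the sets that avoid $A_{t_{k+1}}$, so it is no lower than the original one.

Apply Proposition 4 to the reduced network with $J=J^k$, $z_i=\gamma_i$, the indicator of $Z_k$ in place of $p$, and $t=1$. We obtain new outputs $g_i\le\gamma_i$ and a set $S^k\subseteq J^k$ with $\sum_{S^k}\rho_i\le(1+\beta)d'(Z_k)$. For $i\in J^k\setminus S^k$, we have $g_i\in\{0,\gamma_i\}$ and hence $f_i(g_i)=p_ig_i$. For $i\in S^k$, (6) and (11) give $f_i(g_i)\le p_ig_i+\sigma p_i\rho_i$. Since $p_i\le t_{k+1}$ on $J^k$,

$$\sum_{i\in J^k}f_i(g_i)\le t_{k+1}\sum_{i\in J^k}g_i^h+\kappa\,t_{k+1}\,d'(Z_k).$$

Summing over $k$ and using (7), we get

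$$U\le\sum_i(\hat p_i-p_i)g_i^h+\kappa\sum_m\hat p_md_m+\kappa\sum_{m,n}F_{mn}\,\hat p_m\mathbf 1\{\hat p_m\le p_n\}.\tag{14}$$

Now let $\xi$ be uniformly distributed. If $p_m>0$, then $\hat p_m$ has density $1/(\tau t)$ on $p_m<t\le p_me^\tau$. Hence, its mean is $\lambda p_m$ with $\lambda=(e^\tau-1)/\tau$, and the mean of $\hat p_m\mathbf 1\{\hat p_m\le p_n\}$ is at most $(p_n-p_m)^+/\tau$. Both statements also hold if $p_m=0$. Averaging (14) yields

$$U\le(\lambda-1)G+\kappa\lambda L+\kappa R/\tau .$$

Choose $\tau=\sqrt{2\kappa}\le1$. Then $\lambda\le2$, $\kappa/\tau=\sqrt{\kappa/2}$, and $\lambda-1\le\tau/2+\tau^2/4=\sqrt{\kappa/2}+\kappa/2$. Since $G,R\ge0$ and $G+R=L$, the bound (12) follows. ■
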